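\documentclass[12pt,leqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.2in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{OldTheorem}{Theorem}
\renewcommand{\theOldTheorem}{\Alph{OldTheorem}}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbf E}
\newcommand{\F}{\mathbb F}

\title[Density of unconditional convergence subsystems]{The exact density of unconditional convergence subsystems of orthonormal systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{42C05, 42C10, 42A55, 60G42}
\keywords{convergence system, unconditional convergence, Koml\'os theorem, density of subsystems, Orlicz class, multiplicative system}

\begin{document}
\begin{abstract}
We find all universal bounds for the indices $n_k$ of unconditional convergence subsystems of orthonormal systems with $\sup_n\E[\phi_n^2w(|\phi_n|)]<\infty$, where $w\ge1$ is nondecreasing. If $\int_1^\infty dt/(tw(t))<\infty$, one can always achieve $n_k\le k^{1+\varepsilon}$ for large $k$, while $k^{1+o(1)}$ can fail even for ordinary convergence and $\pm1$-valued systems. If the integral diverges, in particular for general orthonormal systems, no universal bound exists. As a consequence, Kashin's density problem for ordinary convergence is solved for systems bounded in $L^2\log^\beta L$, $\beta>1$.
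\end{abstract}
\maketitle

\section{Introduction}
A sequence of real random variables $\{\phi_n\}$ is called a convergence system if $\sum a_n\phi_n$ converges almost surely whenever $\sum a_n^2<\infty$. It is an unconditional convergence system if all its rearrangements are convergence systems. By a theorem of Menshov and Marcinkiewicz, every orthonormal system contains a convergence subsystem $\{\phi_{n_k}\}$, $n_1<n_2<\ldots$ (see \cite{KaSa}). Koml\'os \cite{Kom} proved that it even contains an unconditional convergence subsystem.

Bennett \cite{Ben} asked whether the indices of a convergence subsystem can be bounded by a sequence that does not depend on the system. Kashin \cite{Kas} gave a positive answer, posed the problem of finding the least possible growth, and suggested the bound $k^{1+\varepsilon}$. The following estimates are known.
\begin{OldTheorem}[Karagulyan \cite{Kar1}, Bareladze \cite{Bar}]\label{A}
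For any $\lambda>1$, every orthonormal system has a convergence subsystem with $n_k\le\lambda^k$ for large $k$. Here $\lambda^k$ cannot be replaced by any sequence that is $o(k\log k)$.
\end{OldTheorem}
For uniformly bounded systems, Karagulyan \cite[Section 4]{Kar2} used inequalities for multiplicative sequences to select a sub-Gaussian subsystem with $n_k\le\lambda^k$. Such a subsystem is an unconditional convergence system.

We solve the density problem for unconditional convergence in each of the following classes. A \emph{weight} is a nondecreasing function $w:[0,\infty)\to[1,\infty)$. Denote by $\mathfrak O_w$ the class of orthonormal systems with $\sup_n\E[\phi_n^2w(|\phi_n|)]<\infty$, and set
\[
I(w)=\int_1^\infty\frac{dt}{tw(t)}.
\]
For $w=1$ the class consists of all orthonormal systems.

\begin{theorem}\label{T1}
For a weight $w$ and a sequence $R_k\ge1$ the following are equivalent.
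\begin{enumerate}
\item Every system in $\mathfrak O_w$ has an unconditional convergence subsystem with $n_k\le R_k$ for all large $k$.
\item $I(w)<\infty$ and $\displaystyle\liminf_{k\to\infty}\frac{\log R_k}{\log k}>1$.
\end{enumerate}
\end{theorem}
Thus no intermediate rate occurs: in a given class either $k^{1+\varepsilon}$ suffices or nothing does. The theorem combines three results. The first is a maximal inequality, in which the system is arbitrary.

\begin{theorem}\label{T2}
For every orthonormal system $\{\phi_n\}$ and $\varepsilon>0$ there are a set $S=\{n_1<n_2<\ldots\}$, with $n_k\le k^{1+\varepsilon}$ for large $k$, and a constant $C$ such that
\begin{equation}\label{max}
\E\max_{l\le N}\Big|\sum_{i=1}^la_i\phi_{\nu_i}\Big|^2\le C(1+I(w))\sum_{i=1}^Na_i^2\,\E\big[\phi_{\nu_i}^2w(|\phi_{\nu_i}|)\big]
\end{equation}
for every weight $w$ with $I(w)<\infty$, all distinct $\nu_1,\ldots,\nu_N\in S$ in any order, and all real $a_i$.
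\end{theorem}

The second shows that the integral condition is needed already for martingale differences, and hence for multiplicative systems.

\begin{theorem}\label{T3}
Let $I(w)=\infty$ and let $R_k$ be any sequence. There is a martingale difference sequence $\{\phi_n\}\in\mathfrak O_w$ such that every subsystem with $n_k\le R_k$ for large $k$ admits a series with square summable coefficients which diverges almost surely after a rearrangement.
\end{theorem}

The third shows that $\varepsilon$ cannot tend to zero, even if we are free to choose the order of the subsystem.

\begin{theorem}\label{T4}
There is a $\pm1$-valued orthonormal system $\{\phi_n\}$ with the following property. If $S\subset\mathbb N$ satisfies
\begin{equation}\label{dense}
\limsup_{N\to\infty}\frac{\log\#(S\cap[1,N])}{\log N}=1
\end{equation}
and $\nu_1,\nu_2,\ldots$ is any enumeration of $S$, then some series $\sum a_i\phi_{\nu_i}$ with $\sum a_i^2<\infty$ diverges almost surely.
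\end{theorem}

Taking $w=1$ in Theorem \ref{T3}, we see that the theorems of Kashin and Karagulyan have no unconditional counterpart.
\begin{corollary}
The indices in Koml\'os' theorem admit no bound valid for all orthonormal systems.
\end{corollary}
Theorems \ref{T2} and \ref{T4} also solve Kashin's problem under a logarithmic integrability assumption.
\begin{corollary}\label{C2}
Let $I(w)<\infty$, for instance $w(t)=\log^\beta(e+t)$ with $\beta>1$. Every system in $\mathfrak O_w$ has a convergence subsystem with $n_k\le R_k$ for large $k$ if and only if $\liminf\log R_k/\log k>1$.
\end{corollary}
For the class of all orthonormal systems this raises the lower bound in Theorem \ref{A} from $o(k\log k)$ to $k^{1+o(1)}$. Whether $k^{1+\varepsilon}$ suffices for \emph{ordinary} convergence when $I(w)=\infty$ is not settled here.

The closest positive results concern finite systems bounded in $L^p$, $p>2$. These are the selection theorems of Bourgain \cite{Bou}, Talagrand \cite{Tal}, Kashin--Limonova \cite{KaLi} and Limonova \cite{Lim}. On the negative side, Lewko \cite{Lew} recently solved Kolmogorov's rearrangement problem by proving Theorem \ref{T4} for $S=\mathbb N$. We use his construction and his counting argument, now with a varying support and polynomially many colours. The condition $I(w)<\infty$ first appeared in Ul'yanov's theorem on unconditional Weyl multipliers of the Haar system (see \cite{KaSa}). We prove Theorem \ref{T3} by forcing a copy of the Haar system into every subsystem of the prescribed density.

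The proof of Theorem \ref{T2} has three steps. 1) Lemma \ref{L1} is an infinite version, with variable density, of Talagrand's restriction theorem for smooth norms \cite{Tal}. A related greedy argument, for finite systems and constant density, was given by Burstein, Iosevich and Krause \cite{BIK}. 2) The lemma is applied to a sequence of norms that separate large and small values (Lemma \ref{L2}). A maximum of $M$ partial sums then costs $\sqrt{\log M}$, as it does for rearranged martingale differences \cite{Kar3}, and essentially only the large values of $\phi_n$ pay this factor. 3) A chaining argument adds up the scales.

Section \ref{S2} contains the lemmas and Section \ref{S3} the proofs of the theorems. In Section \ref{S4} we treat some non-orthogonal systems.

\section{Preliminary lemmas}\label{S2}
\begin{lemma}\label{L1}
Let $0<\delta<1/3$, let $X$ be a real normed space, and let $Z_n\subset X$, $n\ge2$, be nonempty sets with $\#Z_n\le Bn$. Suppose that
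\begin{align}
&\|x+tz\|^2+\|x-tz\|^2\le2\|x\|^2+2t^2,\quad x\in X,\ z\in Z_n,\ t\in\mathbb R,\label{sm}\\
&\sum_{n\ge2}n^{-\delta}\sum_{z\in Z_n}y(z)^2\le B,\quad y\in X^*,\ \|y\|\le1.\label{be}
\end{align}
Then there are a set $S=\{n_1<n_2<\ldots\}$, with $n_1\ge 2$ and $n_k\le k^{1/(1-3\delta)}$ for large $k$, and a constant $K$ such that
\begin{equation}\label{sel}
\Big\|\sum_{n\in S}a_nz_n\Big\|\le K\Big(\sum_{n\in S}a_n^2\Big)^{1/2}
\end{equation}
for all finitely supported $(a_n)$ and all $z_n$ in the convex hull of $Z_n$.
\end{lemma}
\begin{proof}
By convexity it is enough to consider $z_n\in Z_n$. From \eqref{sm} we have $\|z\|\le1$ on $Z_n$. For each $x\in X$ fix a functional $y_x$ with $\|y_x\|\le1$ and $y_x(x)=\|x\|$. Since $\|x-tz\|^2\ge\|x\|^2-2t\|x\|y_x(z)$, condition \eqref{sm} gives
\[
\|x+tz\|^2\le\|x\|^2+2t\|x\|y_x(z)+2t^2.
\]
Consequently
\begin{equation}\label{step}
1+\|x+tz\|^2\le(1+3t^2)(1+\|x\|^2)\quad\text{if }|y_x(z)|\le|t|.
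\end{equation}

\emph{Words.} A letter with index $n$ is a triple $(n,t,z)$, where $z\in Z_n$, $t\in n^{-2}\mathbb Z$ and $0<|t|\le1$. A word $W$ is a finite, possibly empty, set of letters with distinct indices. Summing over its letters, put
\[
x_W=\sum tz,\qquad\mu(W)=\sum t^2,\qquad\ell(W)=\sum\log n,
\]
and write $y_W=y_{x_W}$. For a set $E$ of indices we also write $\ell(E)=\sum_{n\in E}\log n$. There are at most $2Bn^3$ letters with index $n$, so
\begin{equation}\label{words}
\sum_We^{-5\ell(W)}\le\prod_{n\ge2}(1+2Bn^{-2})<\infty.
\end{equation}
The class of a letter is the integer $j\ge0$ determined by
\[
2^{-j}<t^2/\log n\le2^{1-j}.
\]
A letter of class $j$ has $t^2>2^{-j-1}$. It also has $n^5\ge2^{j-1}$, because $|t|\ge n^{-2}$.

Let $E(W,j)$ be the set of indices of all letters $(n,t,z)$ of class $j$ with $|y_W(z)|>|t|$. The last two estimates and \eqref{be} imply
\begin{equation}\label{exc}
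\sum_{n\in E(W,j)}n^{-2\delta}\le2^{j+1}2^{-\delta(j-1)/5}B\le4Bu_j,\qquad u_j=2^{(1-\delta/5)j}.
\end{equation}

\emph{Choice of $S$.} Include each $n\ge2$ in $S$ independently with probability $n^{-3\delta}$. Almost surely $\#(S\cap[1,N])\sim N^{1-3\delta}/(1-3\delta)$, which gives the required bound on $n_k$. By \eqref{exc},
\[
\E e^{\delta\ell(S\cap E(W,j))}\le\prod_{n\in E(W,j)}(1+n^{-2\delta})\le e^{4Bu_j}.
\]
In view of \eqref{words}, the sum
\[
\sum_{W,j}\exp\big(\delta\ell(S\cap E(W,j))-5\ell(W)-(4B+1)u_j\big)
\]
has finite expectation. Hence we can fix a set $S$ of the required density and a constant $A$ such that
\begin{equation}\label{good}
\ell(S\cap E(W,j))\le A(\ell(W)+u_j)\quad\text{for all }W\text{ and }j.
\end{equation}
Choose $j_0$ with $2A\sum_{j\ge j_0}2^{-j}u_j\le1/2$.

\emph{Splitting a word.} Let $V$ be a word with indices in $S$ and $\mu(V)\le1$, all of whose letters have class at least $j_0$. Start with $W=\varnothing$ and perform stages $j=j_0,j_0+1,\ldots$. At stage $j$, as long as $V\setminus W$ contains a letter of class $j$ with $|y_W(z)|\le|t|$, add one such letter to $W$.

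Let $W_j$ be the word at the end of stage $j$, and let $U_j$ be the set of letters of class $j$ in $V\setminus W_j$. The indices of $U_j$ belong to $S\cap E(W_j,j)$. Let $W$ denote the final word and put $U=V\setminus W=\bigcup U_j$. From \eqref{step} we get $\|x_W\|^2\le e^3$. From \eqref{good} we get
\[
\mu(U)\le\sum_{j\ge j_0}2^{1-j}\ell(U_j)\le2A\sum_{j\ge j_0}2^{-j}\ell(W_j)+\frac12\le4A\mu(W)+\frac12.
\]
The last step holds because a letter of $W$ of class $i$ contributes $2^{1-i}\log n\le2t^2$ to $\sum_j2^{-j}\ell(W_j)$. As $\mu(W)\le1-\mu(U)$, we conclude that
\[
\mu(U)\le\rho^2,\qquad\rho=\Big(\frac{4A+1/2}{4A+1}\Big)^{1/2}<1.
\]

\emph{Conclusion.} Let $K_N<\infty$ be the best constant in \eqref{sel} for coefficients supported in $S\cap[2,N]$, and take such coefficients with $\sum a_n^2\le1$. Round $a_n$ towards zero to a multiple of $n^{-2}$. This changes the sum by at most $1$ in norm and produces a word with $\mu\le1$. At most $2^{j_0}$ of its letters have class less than $j_0$. The remaining letters form a word $V$ as above. Therefore
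\[
K_N\le1+2^{j_0}+e^{3/2}+\rho K_N,
\]
so $K_N$ is bounded independently of $N$.
\end{proof}

We write $|v|_p$ for the $\ell^p$ norm of a vector $v\in\mathbb R^M$.
\begin{lemma}\label{L2}
Let $q\ge4$ and $\lambda>0$. The formula
\begin{equation}\label{norm}
\|F\|^2=\inf_{F=G+H}\Big\{\E|G|_q^2+\lambda^2\big(\E|H|_4^4\big)^{1/2}\Big\}
\end{equation}
defines a norm on square integrable $\mathbb R^M$-valued random variables, and
\[
\|F+D\|^2+\|F-D\|^2\le2\|F\|^2+2q\|D\|^2.
\]
\end{lemma}
\begin{proof}
This is a quotient seminorm of the $\ell^2$-sum of two normed spaces. It dominates a multiple of $(\E|F|_q^2)^{1/2}$, so it is a norm. In every space $L^p$, $p\ge2$, one has (see \cite{BCL})
\[
\|f+g\|_p^2+\|f-g\|_p^2\le2\|f\|_p^2+2(p-1)\|g\|_p^2.
\]
Take decompositions $F=G+H$ and $D=G'+H'$. Apply this inequality pointwise to $G,G'$ in $\ell^q$, and to $H,H'$ in $L^4(\ell^4)$, which is an $L^4$ space. Adding the results and passing to the infimum proves the lemma.
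\end{proof}

The next lemma is the generalized Sauer--Shelah inequality, in the form and with the proof used in \cite{Lew}. Fix $m\ge2$, and let $\mathcal F$ be a family of maps from a finite set $A$ to $\{1,\ldots,K\}$. A \emph{box} is a set $B\subset A$ together with $m$-element sets $Q_x\subset\{1,\ldots,K\}$, $x\in B$. It is \emph{shattered} if every map $c$ on $B$ with $c(x)\in Q_x$ extends to a member of $\mathcal F$.
\begin{lemma}\label{L3}
We have $\#\mathcal F\le\sum(m-1)^{\#A-\#B}$, where the sum is over all shattered boxes.
\end{lemma}
\begin{proof}
We use induction on $\#A$, the case $A=\varnothing$ being trivial. Fix $x\in A$. Let $\mathcal F_i$ consist of the restrictions to $A\setminus\{x\}$ of the maps in $\mathcal F$ with value $i$ at $x$. Since $t\le m-1+\binom tm$ for integers $t\ge1$,
\[
\#\mathcal F\le(m-1)\,\#\bigcup_i\mathcal F_i+\sum_{\#Q=m}\#\bigcap_{i\in Q}\mathcal F_i.
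\]
A box shattered by the union is shattered by $\mathcal F$. A box shattered by $\bigcap_{i\in Q}\mathcal F_i$ is shattered by $\mathcal F$ after adding the point $x$ with $Q_x=Q$. All these boxes are different, so the induction hypothesis gives the result.
\end{proof}

A \emph{pattern} is an ordering $p_1,\ldots,p_m$ of $\F_2^s$, where $m=2^s\ge2$. A sequence in $\F_2^d$ \emph{contains} the pattern if it has a subsequence $\Lambda p_1,\ldots,\Lambda p_m$ for some affine injection $\Lambda:\F_2^s\to\F_2^d$.
\begin{lemma}\label{L4}
Fix a pattern and put $\eta=1/(8m^2)$, $N=2^d$. With probability tending to $1$ as $d\to\infty$, a uniformly random permutation $\sigma$ of $\F_2^d$ has the following property. For every sequence $(u_i)$ of at least $N^{1-\eta}$ distinct elements of $\F_2^d$, either $(u_i)$ or $(\sigma u_i)$ contains the pattern.
\end{lemma}
\begin{proof}
First recall Szemer\'edi's cube lemma: a set containing no affine subspace of dimension $s$ has at most $2N^{1-1/m}$ elements. Indeed, let $\alpha$ be its density. By $s$ applications of the Cauchy--Schwarz inequality, a random affine map $\F_2^s\to\F_2^d$ has its image in the set with probability at least $\alpha^m$. It fails to be injective with probability at most $m/N$. Thus $\alpha^m\le m/N$.

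Put $K=\lfloor N^{2\eta}\rfloor$, $b=\lfloor N^{1-3\eta}\rfloor$ and $n=Kb$, so that $n\le N^{1-\eta}$ and $n\sim N^{1-\eta}$. By a colouring we mean an ordered $K$-tuple of disjoint $b$-element subsets of $\F_2^d$. The number of colourings is
\[
\frac{N!}{(N-n)!\,(b!)^K}\ge\Big(\frac N{eb}\Big)^n.
\]
Call a colouring \emph{free} if there is no affine injection $\Lambda$ for which $\Lambda p_1,\ldots,\Lambda p_m$ are all coloured and have strictly increasing colours.

Consider the free colourings with a given set $A$ of coloured points. If they shatter a box, then for each $Q$ the set $\{x\in B:Q_x=Q\}$ contains no affine subspace of dimension $s$. Otherwise we could colour that subspace in the forbidden way. Hence
\[
\#B\le2K^mN^{1-1/m}\le2N^{1-3/(4m)}.
\]
For large $N$ such a set $B$ carries at most $K^{m\#B}\le e^n$ boxes. By Lemma \ref{L3} there are at most $(em)^n$ free colourings of $A$. Since $\binom Nn\le(eN/n)^n$, there are at most $(e^2mN/n)^n$ free colourings in all.

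The image of a fixed colouring under $\sigma$ is uniformly distributed. So the expected number of free colourings with free image is at most
\[
\Big(\frac{e^2mN}n\Big)^{2n}\Big(\frac{eb}N\Big)^n=\Big(\frac{e^5m^2N}{Kn}\Big)^n,
\]
which tends to zero because $Kn\sim N^{1+\eta}$. Suppose that $\sigma$ admits no such colouring. Colour the first $n$ terms of $(u_i)$ in consecutive runs of length $b$. Either this colouring or its image is not free, and this gives the required subsequence.
\end{proof}

\section{Proof of Theorems}\label{S3}
\begin{proof}[Proof of Theorem \ref{T2}]
We use only that $\|\phi_n\|_2=1$ and that for every $\gamma>0$
\begin{equation}\label{ao}
\Big\|\sum b_n\phi_n\Big\|_2^2\le C_\gamma\sum n^\gamma b_n^2
\end{equation}
for finite sums. Choose $0<\delta\le1/4$ with $1/(1-3\delta)\le1+\varepsilon$, and put $\theta=\delta/8$. Implied constants may depend on the system and on $\delta$, but not on $w$, $a_i$ or $\nu_i$.

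\emph{Selection.} Set $k_0=0$, and for $s\ge0$ define
\begin{gather*}
d_s=1+\lfloor\theta k_s\rfloor,\qquad k_{s+1}=k_s+d_s,\qquad q_s=d_s+3,\\
L_s=2^{k_s},\qquad M_s=2^{d_s}\le2L_s^\theta,\qquad T_s=L_s^{1/32}.
\end{gather*}
The numbers $k_s+1$ grow geometrically, with ratios between $1+\theta/2$ and $2$, and $q_s\asymp d_s\asymp k_s+1$.

Let $X_s$ be the space of Lemma \ref{L2} with $M=M_s$, $q=q_s$ and $\lambda=L_s^{-1/8}$. Denote its norm by $\|\cdot\|_s$, and let $X$ be the $\ell^2$-sum of these spaces. For $1\le m\le M_s$ let $e_m\in\mathbb R^{M_s}$ have coordinates $0$ before the $m$th place and $1$ from that place on. Note that $|e_m|_{q_s}\le2$. Put
\[
\tau_{n,s}^2=\E\big[\phi_n^2\mathbf 1_{\{|\phi_n|>T_s\}}\big]+L_s^{-\theta}\le2.
\]
Splitting $\phi_n$ at height $T_s$ in \eqref{norm}, we obtain
\[
\|\phi_ne_m\|_s^2\le4\E\big[\phi_n^2\mathbf 1_{\{|\phi_n|>T_s\}}\big]+L_s^{-1/4}T_s^2M_s^{1/2}\le4\tau_{n,s}^2.
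\]
For $n\ge2$ let $Z_n\subset X$ consist of the vectors
\[
z_{n,s,m}=\frac{\phi_ne_m}{2\sqrt{q_s}\,\tau_{n,s}}\in X_s,\qquad\sqrt{L_s}<n,\quad1\le m\le M_s.
\]
Then $\#Z_n\le7n$. Since $\|z_{n,s,m}\|_s^2\le1/q_s$, Lemma \ref{L2} gives \eqref{sm}.

To check \eqref{be}, let $y_s$ be the restriction of $y$ to $X_s$, so that $\sum_s\|y_s\|^2\le1$. We have $\|fe_m\|_s\le2\|f\|_2$ for scalar $f$. Thus \eqref{ao} and duality give
\[
\sum_nn^{-\delta/2}y_s(\phi_ne_m)^2\lesssim\|y_s\|^2.
\]
Therefore
\[
\sum_{n>\sqrt{L_s}}n^{-\delta}\sum_my_s(z_{n,s,m})^2\lesssim L_s^{-\delta/4}M_sL_s^\theta\|y_s\|^2\le2\|y_s\|^2,
\]
and summation over $s$ proves \eqref{be}. Let $S$ be the set provided by Lemma \ref{L1}.

\emph{Chaining.} We may assume that all $a_i\ne0$ and $\sum a_i^2=1$. Partition $[0,1)$ into consecutive intervals $J_i$ of lengths $a_i^2$, and set
\[
F(u)=\sum_ia_i\phi_{\nu_i}\frac{|J_i\cap[0,u)|}{|J_i|},\qquad0\le u\le1.
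\]
This function is continuous in $u$, and every partial sum is one of its values.

Let $\mathcal D_s$ be the partition of $[0,1)$ into $L_s$ equal intervals. Each $\Delta\in\mathcal D_s$ consists of $M_s$ intervals of $\mathcal D_{s+1}$. Let $F_\Delta\in X_s$ be the vector whose $m$th coordinate is the increment of $F$ over the union of the first $m$ of them. Approximating $u$ from the left by the endpoints of the successive partitions, we get
\begin{equation}\label{chain}
\sup_u|F(u)|\le\sum_{s\ge0}\max_{\Delta\in\mathcal D_s}|F_\Delta|_\infty.
\end{equation}

Fix $s$. We can write
\[
F_\Delta=\sum_ib_{i,\Delta}\phi_{\nu_i}v_{i,\Delta},\qquad b_{i,\Delta}=a_i\frac{|J_i\cap\Delta|}{|J_i|},
\]
where each $v_{i,\Delta}$ is a convex combination of the vectors $e_m$. Since $b_{i,\Delta}^2\le|J_i\cap\Delta|$,
\begin{equation}\label{mass}
\sum_ib_{i,\Delta}^2\le L_s^{-1},\qquad\sum_{\Delta\in\mathcal D_s}b_{i,\Delta}^2\le a_i^2.
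\end{equation}
Let $F'_\Delta$ be the part of the sum with $\nu_i\le\sqrt{L_s}$, and let $F''_\Delta$ be the rest. By \eqref{mass} and the Cauchy--Schwarz inequality,
\[
\Big\|\max_\Delta|F'_\Delta|_\infty\Big\|_2\le L_s^{-1/2}\Big\|\Big(\sum_{n\le\sqrt{L_s}}\phi_n^2\Big)^{1/2}\Big\|_2\le L_s^{-1/4}.
\]
By \eqref{sel} and \eqref{norm}, there is a decomposition $F''_\Delta=G_\Delta+H_\Delta$ with
\[
\E|G_\Delta|_{q_s}^2+L_s^{-1/4}\big(\E|H_\Delta|_4^4\big)^{1/2}\lesssim q_s\sum_ib_{i,\Delta}^2\tau_{\nu_i,s}^2\le\frac{2q_s}{L_s}.
\]
Put $\Gamma_s^2=\sum_ia_i^2\,\E[\phi_{\nu_i}^2\mathbf 1_{\{|\phi_{\nu_i}|>T_s\}}]$. Summing over the $L_s$ intervals and using \eqref{mass}, we find
\[
\E\max_\Delta|G_\Delta|_\infty^2\lesssim q_s(\Gamma_s^2+L_s^{-\theta}),\qquad
\E\max_\Delta|H_\Delta|_\infty^4\lesssim q_s^2L_s^{-1/2}.
\]
Insert these three estimates in \eqref{chain}. The result is
\begin{equation}\label{sum}
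\Big\|\sup_u|F(u)|\Big\|_2\lesssim\sum_s\sqrt{q_s}\,\big(\Gamma_s+L_s^{-\theta/2}\big)\lesssim1+\sum_s\sqrt{q_s}\,\Gamma_s.
\end{equation}

\emph{Summation.} Denote by $\Sigma$ the sum on the right of \eqref{max}, and note that $\Sigma\ge1$. Set $\gamma_l=(\Gamma_l^2-\Gamma_{l+1}^2)^{1/2}$. Then $\Gamma_s\le\sum_{l\ge s}\gamma_l$ and $\sum_lw(T_l)\gamma_l^2\le\Sigma$. Geometric growth gives $\sum_{s\le l}\sqrt{q_s}\lesssim\sqrt{q_l}$, whence
\[
\sum_s\sqrt{q_s}\,\Gamma_s\lesssim\sum_l\sqrt{q_l}\,\gamma_l\le\Sigma^{1/2}\Big(\sum_l\frac{q_l}{w(T_l)}\Big)^{1/2}.
\]
Finally, $q_l\lesssim k_l-k_{l-1}$ for $l\ge1$. Since $w$ is nondecreasing,
\[
\sum_l\frac{q_l}{w(T_l)}\lesssim1+\int_0^\infty\frac{du}{w(2^{u/32})}\lesssim1+I(w).
\]
Together with \eqref{sum}, this proves \eqref{max}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T3}]
Put $w_j=w(2^{j+1})$ and $h_j=(2^j/w_j)^{1/2}$ for $j\ge0$. The assumption gives $\sum1/w_j=\infty$.

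Let $r_n$ be independent Rademacher variables. A cylinder of order $j$ is an event obtained by fixing the values of $j$ of them. For such a cylinder $E$ set
\[
g_E=h_j\mathbf 1_E+b_j,
\]
where $b_j\in[0,1]$ is chosen so that $\|g_E\|_2=1$. This is possible because $\|h_j\mathbf 1_E\|_2\le1$. If $h_j\le1$, then $g_E\le2$. If $h_j>1$, then $g_E\le2h_j\le2^{j+1}$ on $E$ and $g_E\le1$ elsewhere. In both cases
\[
\E[g_E^2w(g_E)]\le w(2)+4.
\]

Choose integers $0=N_0<N_1<\ldots$ with $N_l\ge R_{N_{l-1}+1}$. Take a sequence of cylinders $E_1,E_2,\ldots$ in which every cylinder occurs infinitely often and $E_l$ depends only on the $r_n$ with $n<l$. Define
\[
\phi_n=g_{E_l}r_n,\qquad N_{l-1}<n\le N_l.
\]
This is a martingale difference sequence, and it belongs to $\mathfrak O_w$.

Suppose that $S=\{n_k\}$ satisfies $n_k\le R_k$ for large $k$. Taking $k=N_{l-1}+1$, we see that $S$ meets $(N_{l-1},N_l]$ for every large $l$. So each cylinder is attached to infinitely many $n\in S$. We can therefore choose, by induction on the length $|v|$ of a finite sequence of signs $v$, cylinders $A_v$ of order $|v|$ and distinct indices $n(v)\in S$ such that $A_\varnothing$ is the whole space and
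\[
\phi_{n(v)}=g_{A_v}r_{n(v)},\qquad A_{v\pm}=A_v\cap\{r_{n(v)}=\pm1\}.
\]

By the Abel--Dini theorem, the numbers $c_j=\big(w_j\sum_{i\le j}1/w_i\big)^{-1}$ satisfy $\sum c_j=\infty$ and $\sum c_j^2w_j<\infty$. For $|v|=j$ put $a_v=c_j/h_j$. Then $\sum_va_v^2=\sum_jc_j^2w_j<\infty$ and
\begin{equation}\label{haar}
a_v\phi_{n(v)}=c_j\mathbf 1_{A_v}r_{n(v)}+a_vb_jr_{n(v)}.
\end{equation}
The second terms form a Rademacher series with square summable coefficients, which converges almost surely in any order.

The first terms form a copy of a Haar series, and we order them in the classical way (see \cite{Ole}). Divide the lengths $j$ into consecutive finite groups with $\sum c_j\ge2$ in each, and list the groups one after another. Inside a group, order the sequences $v=(v_1,\ldots,v_j)$ by increasing $\sum_iv_i2^{-i}$. Thus $v$ precedes the sequences that begin with $v+$ and follows those that begin with $v-$.

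Every point lies in exactly one $A_v$ of each length, and these $v$ extend one another. At that point, therefore, all positive first terms of a group precede all negative ones. Their absolute values add up to at least $2$, so some run of consecutive terms in the group has a sum of modulus at least $1$. Hence the series of first terms in \eqref{haar} diverges everywhere, and $\sum_va_v\phi_{n(v)}$ diverges almost surely. The other indices of $S$ are inserted with zero coefficients.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T4}]
Write $\chi_u(x)=(-1)^{u\cdot x}$ for the Walsh characters. By a theorem of Ul'yanov \cite{Uly} and Olevskii (see \cite{Ole}), some rearranged Walsh series with square summable coefficients diverges almost everywhere. Its limiting oscillation exceeds a positive constant on a set of measure greater than $1/2$. Take long finite pieces of remote tails, multiply them by a fixed constant and pad them with zero terms. For each $i\ge1$ this gives a pattern $p_1,\ldots,p_m$ and numbers $b_1,\ldots,b_m$, all depending on $i$, with
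\begin{equation}\label{bad}
\sum_jb_j^2\le2^{-i},\qquad\mathbf P\Big\{\max_l\Big|\sum_{j\le l}b_j\chi_{p_j}\Big|>1\Big\}\ge\frac12.
\end{equation}
Let $\eta_i$ be the exponent of Lemma \ref{L4} for the $i$th pattern. By a diagonal choice, there are permutations $\sigma_d$ of $\F_2^d$ such that, for every $i$, the conclusion of that lemma holds for the $i$th pattern and all large $d$.

For $d\ge0$ identify the block of integers $B_d=[2^d,2^{d+1})$ with $\F_2^d$. Let $x_d\in\F_2^d$ and $\xi_d,\zeta_d\in\{-1,1\}$ be uniformly distributed, all of them independent. For $u\in B_d$ put
\[
\phi_u=\begin{cases}\xi_d\,\chi_u(x_d),&\zeta_d=1,\\ \xi_d\,\chi_{\sigma_du}(x_d),&\zeta_d=-1.\end{cases}
\]
These functions are orthonormal and take the values $\pm1$.

Let $S$ satisfy \eqref{dense}, and fix an enumeration of it. For every $\eta>0$ there are infinitely many $d$ with $\#(S\cap B_d)\ge2^{(1-\eta)d}$. Hence we can choose $d_1<d_2<\ldots$ so that $\#(S\cap B_{d_i})\ge2^{(1-\eta_i)d_i}$, the permutation $\sigma_{d_i}$ serves the $i$th pattern, and all of $S\cap B_{d_i}$ is enumerated before any of $S\cap B_{d_{i+1}}$.

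The ordered set $S\cap B_{d_i}$, or its image under $\sigma_{d_i}$, has a subsequence $\Lambda p_1,\ldots,\Lambda p_m$. Give the corresponding functions the coefficients $b_j$ from \eqref{bad}. Do this for every $i$, and let all other coefficients be zero. The resulting coefficients are square summable.

If $\Lambda p=u_0+Tp$, then $\chi_{\Lambda p}(x)=\chi_{u_0}(x)\chi_p(T^{\mathsf T}x)$. Moreover $T^{\mathsf T}x$ is uniformly distributed, since $T$ is injective. Conditioning on the appropriate value of $\zeta_{d_i}$, we see that with probability at least $1/4$ some partial sum of the $i$th group exceeds $1$ in modulus. These events are independent, so almost surely infinitely many of them occur. The series then diverges.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T1} and Corollary \ref{C2}]
If (2) holds, then $R_k\ge k^{1+\varepsilon}$ for some $\varepsilon>0$ and all large $k$. For a system in $\mathfrak O_w$ the right side of \eqref{max} is at most a constant multiple of $\sum a_i^2$. Applying \eqref{max} to the tails of a rearranged series gives almost sure convergence, so (1) holds.

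If $I(w)=\infty$, then (1) fails by Theorem \ref{T3}. If $\liminf\log R_k/\log k\le1$, every set $\{n_k\}$ with $n_k\le R_k$ for large $k$ satisfies \eqref{dense}. The system of Theorem \ref{T4} belongs to every class $\mathfrak O_w$ and has no convergence subsystem with such indices. This proves both statements.
\end{proof}

\section{Trigonometric and dilated subsystems}\label{S4}
The proof of Theorem \ref{T2} used orthogonality only through \eqref{ao}, so it establishes the following.
\begin{proposition}\label{P}
Theorem \ref{T2} holds for every sequence with $\|\phi_n\|_2=1$ that satisfies \eqref{ao} for all $\gamma>0$.
\end{proposition}
Sines with real frequencies and dilates of a periodic function were studied in \cite{Kar2} along geometrically growing sequences. Proposition \ref{P} gives unconditional convergence along suitable sequences of almost linear growth.
\begin{corollary}
Let $\{\phi_n\}$ be one of the following systems on $[0,1)$:
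\begin{enumerate}
\item $\phi_n(x)=\sin(2\pi\tau(n)x)$, where $\tau(1)\ge1$ and $\inf_n(\tau(n+1)-\tau(n))>0$;
\item $\phi_n(x)=f(nx)$, where $f$ is a real $1$-periodic function of mean zero with $\sum_j|j|^\beta|\hat f(j)|^2<\infty$ for some $\beta>0$.
\end{enumerate}
Then for every $\varepsilon>0$ there is an unconditional convergence subsystem with $n_k\le k^{1+\varepsilon}$ for large $k$.
\end{corollary}
\begin{proof}
In the first case $\|\phi_n\|_2\ge1/2$, and the upper estimate $\|\sum b_n\phi_n\|_2^2\lesssim\sum b_n^2$ for separated frequencies is classical \cite{Ing}.

In the second case we may assume $\|f\|_2=1$. The Fourier coefficient of $\sum b_nf(nx)$ at $l\ne0$ is $\sum_{nj=l}b_n\hat f(j)$. For $0<\gamma\le\beta$ this sum has at most $C_\gamma|l|^\gamma$ terms, by the divisor bound. The Cauchy--Schwarz inequality gives
\[
\Big\|\sum b_nf(nx)\Big\|_2^2\le C_\gamma\sum_nn^\gamma b_n^2\sum_j|j|^\gamma|\hat f(j)|^2.
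\]
Also $f\in L^p$ for some $p>2$, by the Sobolev embedding theorem.

In both cases the normalized system satisfies \eqref{ao} and is bounded in some $L^p$, $2<p<\infty$. It remains to apply Proposition \ref{P} with $w(t)=1+t^{p-2}$.
\end{proof}

\end{document}
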